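# Interventional Processes Beyond the Gaussian Surrogate: Posterior Law, Minimax Risk and Simultaneous Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

An error bar on a causal effect curve is useful only if it reflects the error actually made. Dance, Orbanz and Gretton derived the posterior mean and variance of a causal function under IMPspec, a model built on Gaussian surrogate likelihoods. We strengthen their theorem in two ways. Within their model, we give the full posterior law. For non-Gaussian, heteroscedastic data, we prove that their variance formula equals the local minimax risk, in expectation and up to constants, at every sample size. On compact domains, simultaneous credible bands have asymptotically at least nominal coverage once the two noise parameters exceed explicit thresholds, which cannot be lowered. A multiplier correction removes the need to know the thresholds. No source condition or eigenvalue decay rate is assumed.

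## 1 Introduction

Many decisions depend on a whole curve, such as the response to a dose or the effect of a policy across incomes. Singh et al. (2024) estimate such curves by composing two kernel ridge regressions. Dance et al. (2024) place a posterior, called IMPspec, around this estimator. Their main result, Theorem 4.1, gives its mean and variance in closed form.

That theorem has two limitations. The posterior is bilinear in Gaussian processes (GPs), so two moments do not determine it. More seriously, the theorem assumes that the outcome and every spectral feature of the covariates are observed with Gaussian noise. Dance et al. regard these likelihoods as computational surrogates. Their theorem does not say how the resulting variance relates to the true estimation error.

**Our Contributions.** Theorem 1 extends the moment formulas to all finite-dimensional posterior laws. Our main results then discard the assumption that the surrogate generated the data.

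- Theorem 2 identifies the expected posterior variance with the local minimax risk, without logarithmic loss. Under overlap, the resulting rates do not depend on the dimension of the adjustment variables.
- Theorem 3 gives simultaneous frequentist coverage for both the exact and the moment-matched posterior, with a sharp condition on the hyperparameters.
- Theorem 4 calibrates the band for arbitrary fixed hyperparameters, without refitting or sample splitting.

## 2 Background

### 2.1 Interventional Functions

We observe $n$ independent copies of $(Y,X)\sim P$, where $X=(W,V,Z)$. Let $\pi_z$ be the law of $V$ given $Z=z$, and let $f_0(w,v)=\mathbb E[Y\mid W=w,V=v]$. Back-door and front-door adjustment lead to targets of the form
$$\gamma_0(t)=\int f_0(w,v)\,\pi_z(dv),\qquad t=(w,z).$$

The kernels $k_W,k_V,k_Z$ have feature maps $\psi_W,\psi_V,\psi_Z$ and reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_W,\mathcal H_V,\mathcal H_Z$. Put $\mathcal H=\mathcal H_W\otimes\mathcal H_V$ and $\psi(w,v)=\psi_W(w)\otimes\psi_V(v)$. IMPspec also uses noise parameters $\sigma,\eta>0$ and a spectral probability measure $\nu$ on $\mathcal V$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, and $|h|_B^2=\langle h,Bh\rangle$ for a positive operator $B$. Standing conventions are in Appendix A.

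### 2.2 The IMPspec Posterior and Its Moments

With $x_i=\psi(W_i,V_i)$ and $u_i=\psi_Z(Z_i)$, define
$$C=\Big(I+\sigma^{-2}\sum_i x_i\otimes x_i\Big)^{-1},\qquad D=\Big(I+\eta^{-2}\sum_i u_i\otimes u_i\Big)^{-1},$$
$$\hat f=\sigma^{-2}C\sum_iY_ix_i,\qquad \beta_i(z)=\eta^{-2}\langle u_i,D\psi_Z(z)\rangle,\qquad \hat\mu(z)=\sum_i\beta_i(z)\psi_V(V_i).$$
Put $\hat k(z,z')=\langle\psi_Z(z),D\psi_Z(z')\rangle$ and $\hat h_t=\psi_W(w)\otimes\hat\mu(z)$.

The Gaussian updates of Dance et al. define the posterior process
$$\gamma(t)=\langle\hat f,H_t\rangle+\xi(C^{1/2}H_t),\qquad H_t=\hat h_t+\psi_W(w)\otimes M(z).\tag{1}$$
Here $\xi$ is an isonormal process on $\mathcal H$, and $M$ is an independent centred $\mathcal H_V$-valued GP with
$$\operatorname{Cov}\big(\langle g,M(z)\rangle,\langle g',M(z')\rangle\big)=\hat k(z,z')\langle g,g'\rangle_\nu.$$
In this notation, their Theorem 4.1 says that $\gamma(t)$ has mean and variance
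$$\hat\gamma(t)=\langle\hat f,\hat h_t\rangle,\qquad S(t)=|\hat h_t|_C^2+\hat k(z,z)\,\hat q(w),\tag{2}$$
where
$$\hat q(w)=\int\big(\hat f(w,v)^2+|\psi(w,v)|_C^2\big)\,\nu(dv).$$
By the Woodbury identity, the two terms of $S$ are their $S_1$ and $S_2+S_3$. The mean $\hat\gamma$ is the estimator of Singh et al.

## 3 From Posterior Moments to the Posterior Law

Fix points $t_j=(w_j,z_j)$ and coefficients $c_j$ for $j\le p$. Let $\hat K=[\hat k(z_j,z_l)]_{j,l}$, and define $Q:\mathcal H\to L^2(\nu;\mathbb R^p)$ by
$$(Qf)(v)=\hat K^{1/2}\big(c_jf(w_j,v)\big)_{j\le p}.$$
Put $h=\sum_jc_j\hat h_{t_j}$, $a=Q\hat f$, $b=QCh$ and $A=QCQ^*$. The operator $Q$ is Hilbert–Schmidt, so $A$ has finite trace.

**Theorem 1 (Posterior law).** *For $u\in\mathbb R$, let $R_u=(I+u^2A)^{-1}$. The posterior characteristic function of $\Gamma=\sum_jc_j(\gamma(t_j)-\hat\gamma(t_j))$ is*
$$\det(I+u^2A)^{-1/2}\exp\Big\{-\tfrac{u^2}{2}\big(|h|_C^2+\langle a,R_ua\rangle\big)-iu^3\langle a,R_ub\rangle+\tfrac{u^4}{2}\langle b,R_ub\rangle\Big\}.$$

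By the Cramér–Wold device, this determines every finite-dimensional law. The second cumulant is $|h|_C^2+\|a\|^2+\operatorname{tr}A$, which gives (2) when $p=1$. Exact credible intervals follow by one-dimensional Fourier inversion.

## 4 Frequentist Inference for IMPspec

From now on, (1) and (2) are simply computed from the data, which need not follow the surrogate. Write
$$\epsilon=Y-f_0(W,V),\qquad \mu_0(z)=\int\psi_V\,d\pi_z,\qquad q_0(w)=\|f_0(w,\cdot)\|_\nu^2.$$

**Assumption 1.** We have $f_0\in\mathcal H$, $\mathbb E[\epsilon\mid X]=0$ and $\mathbb E[\epsilon^2\mid X]\le\sigma_0^2<\infty$. The map $\mathcal Eg(z)=\int g\,d\pi_z$ is bounded from $\mathcal H_V$ to $\mathcal H_Z$.

The condition on the mean of $\epsilon$ is automatic when $Z$ is part of $W$, as in the back-door and front-door examples of Dance et al.

### 4.1 The Posterior Variance as a Minimax Risk

Let $\Sigma=\mathbb E[x_1\otimes x_1]$, $\Sigma_Z=\mathbb E[u_1\otimes u_1]$ and $h_t=\psi_W(w)\otimes\mu_0(z)$. Define
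$$\rho_n(t)=\underbrace{\langle h_t,(I+n\Sigma)^{-1}h_t\rangle}_{\rho^{f}}+\underbrace{\langle\psi_Z(z),(I+n\Sigma_Z)^{-1}\psi_Z(z)\rangle}_{\rho^{\mu}}.$$
Let $\mathcal N$ be the set of models that satisfy Assumption 1, with some variance bound, and
$$\Big|\frac{dP'}{dP}-1\Big|\le\tfrac12,\qquad\|f_0'-f_0\|\le1,\qquad\|\mathcal E'-\mathcal E\|\le1,\qquad\|\mu_0'(z)-\mu_0(z)\|^2\le\rho_n(t).$$
The local minimax risk is $\mathcal R_n(t)=\inf_T\sup_{\mathcal N}\mathbb E'(T-\gamma_0'(t))^2$, where $T$ ranges over all estimators.

**Theorem 2 (Posterior variance and risk).** *Let Assumption 1 hold, and fix any $n\ge1$ and $t=(w,z)$.*

*(i) Put $K_f=\max(\|f_0\|^2,\sigma_0^2/\sigma^2)$. Let $K_\mu\ge0$ satisfy $\|\gamma_0(w,\cdot)\|_{\mathcal H_Z}^2\le K_\mu q_0(w)$ and $\operatorname{Var}(f_0(w,V)\mid Z)\le K_\mu\eta^2q_0(w)$. Then*
$$\mathbb E(\hat\gamma(t)-\gamma_0(t))^2\le(K_f+K_\mu+K_fK_\mu)\,\mathbb ES(t).$$

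*(ii) There is a constant $K$, depending only on $\sigma,\eta$ and upper bounds for $\sigma_0,\|f_0\|,\|\mathcal E\|$, such that*
$$\mathbb E(\hat\gamma(t)-\gamma_0(t))^2+\mathbb ES(t)\le K\rho_n(t).$$

*(iii) Suppose that, for some $c_0>0$ and some probability measure $\pi_*$,*
$$\mathbb E[|\epsilon|\mid X]\ge c_0,\qquad q_0(w)\ge c_0,\qquad\operatorname{Var}_{\pi_*}f_0(w,\cdot)\ge c_0,\qquad\pi_{z'}\ge c_0\pi_*\ \text{ for all }z'.$$
*Then*
$$\mathbb ES(t)\asymp\mathcal R_n(t)\asymp\rho_n(t),$$
*and $\hat\gamma$ attains this risk uniformly over $\mathcal N$. The constants depend only on $c_0$ and the quantities in (ii).*

Part (ii) shows that the posterior contracts at rate $\sqrt{\rho_n(t)}$. The conditions in (iii) ensure that both regressions are noisy. No overlap between $W$ and $V$ is required, so the variance has the right order even outside the support of the data. With overlap, the rate is explicit.

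**Corollary 1 (Rates).** *Let $W$ and $Z$ have densities bounded above and below on cubes of dimensions $d_W$ and $d_Z$. Let $\mathcal H_W,\mathcal H_Z$ be norm-equivalent to Sobolev spaces of orders $s_W>d_W/2$ and $s_Z>d_Z/2$, as for Matérn kernels. If $P_W\otimes\pi_z\le\Lambda P_{W,V}$, then*
$$\rho_n(t)\lesssim\Lambda\,n^{-1+d_W/(2s_W)}+n^{-1+d_Z/(2s_Z)}.$$
*This order in $n$ is exact when $\mu_0(z)\ne0$.*

The exponents involve neither $k_V$ nor the dimension of $V$.

### 4.2 Coverage of Simultaneous Credible Bands

**Assumption 2.**

1. The spaces $\mathcal W,\mathcal V,\mathcal Z$ are compact subsets of Euclidean spaces, and the feature maps are Hölder continuous.
2. For some $c,d_0>0$, every ball of radius $r\le1$ centred in $\mathcal W\times\mathcal V$ has $P_{W,V}$-mass at least $cr^{d_0}$. The same holds for $P_Z$ on $\mathcal Z$.
3. For some $K$, we have $\mathbb E[e^{|\epsilon|/K}\mid X]\le2$.
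4. The functions $q_0(w)$ and $k_Z(z,z)$ are everywhere positive.

This allows discrete variables, and treatment densities that vanish polynomially.

Fix a nonempty compact set $\mathcal T\subset\mathcal W\times\mathcal Z$ and a level $\alpha\in(0,1)$. Let $c_\alpha$ be the $\alpha$-quantile of $\sup_{\mathcal T}|\gamma-\hat\gamma|/\sqrt S$, under either the posterior (1) or its moment-matched GP. The band $\hat\gamma\pm c_\alpha\sqrt S$ contains $\gamma_0$ on $\mathcal T$ exactly when $\tau_n\le c_\alpha$, where
$$\tau_n=\sup_{t\in\mathcal T}\frac{|\hat\gamma(t)-\gamma_0(t)|}{\sqrt{S(t)}}.$$
Define
$$\eta_0^2=\sup\big\{\operatorname{Var}_{\pi_z}g:\ z\in\mathcal Z,\ g\in\operatorname{span}\{f_0(w,\cdot):w\in\mathcal W\},\ \|g\|_\nu\le1\big\},$$
and put $\theta=\max(\sigma_0/\sigma,\eta_0/\eta)$. Any uniform upper bound on $d\pi_z/d\nu$ also bounds $\eta_0^2$.

**Theorem 3 (Simultaneous coverage).** *Let Assumptions 1 and 2 hold.*

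*(i) If $\theta<\infty$, then for every $\delta>0$,*
$$\liminf_{n\to\infty}\mathbb P(\tau_n\le\theta c_\alpha+\delta)\ge\alpha.$$
*In particular, if $\sigma>\sigma_0$ and $\eta>\eta_0$, then $\liminf_n\mathbb P(\tau_n\le c_\alpha)\ge\alpha$.*

*(ii) Whatever the value of $\theta$, we have $c_\alpha+\tau_n=O_P(\sqrt{\log n})$ and $\sup_{\mathcal T}S/\rho_n=O_P(1)$.*

*(iii) The factor $\theta$ is optimal. For any positive $\sigma,\eta,\sigma_0,\eta_0$ and any $0<\theta'<\theta$, there are kernels, a measure $\nu$ and a model with these parameters, satisfying both assumptions, for which $\lim_n\mathbb P(\tau_n\le\theta'c_\alpha)<\alpha$.*

Thus the width of the band is within a factor $\sqrt{\log n}$ of the pointwise rate in Theorem 2, at all points simultaneously.

## 5 Calibration via Multipliers

The thresholds $\sigma_0,\eta_0$ may be unknown. In that case one can keep the shape of the band and recompute its critical value.

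Let $\omega_i(t)=\sigma^{-2}\langle x_i,C\hat h_t\rangle$, the coefficient of $Y_i$ in $\hat\gamma(t)$. Put
$$\hat U_i(t)=\frac{\omega_i(t)\big(Y_i-\hat f(W_i,V_i)\big)+\beta_i(z)\big(\hat f(w,V_i)-\hat\gamma(w,Z_i)\big)}{\sqrt{S(t)}}.$$
Draw independent standard normal multipliers $m_i$. Let $\hat c_\alpha$ be the $\alpha$-quantile of $\sup_{\mathcal T}|\sum_im_i\hat U_i|$ given the data.

**Theorem 4 (Calibration).** *Under Assumptions 1 and 2, for any fixed $\sigma,\eta,\nu$ and every $\delta>0$,*
$$\limsup_n\mathbb P(\tau_n\le\hat c_\alpha-\delta)\le\alpha\le\liminf_n\mathbb P(\tau_n\le\hat c_\alpha+\delta).$$
*Moreover, $\hat c_\alpha=O_P(\sqrt{\log n})$.*

## 6 Related Work

**Kernel Estimators of Causal Functions.** Singh et al. (2024) prove uniform rates under source and eigenvalue conditions. Their rates approach $n^{-1/4}$ without reaching it, and they need no bounded overlap ratio. When the overlap bound holds for all $z$, Theorem 3(ii) and Corollary 1 give a faster uniform rate as soon as $s_W\ge d_W$ and $s_Z\ge d_Z$. Our rate approaches $n^{-1/2}$ for smooth kernels.

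The closest precedent for Theorem 2 is Mou et al. (2023), who find the local minimax risk of linear functionals of an RKHS regression without overlap. Our $\rho^f$ is a variance functional of their kind. Kim and Wang (2026) obtain minimax rates for marginal dose-response curves that adapt to the complexity of the curve, using an extra smoothing stage. Our target also involves an unknown conditional law, and we identify the risk with the posterior variance. Tuo and Zou (2024) showed that a ridge parameter of order $1/n$ suits linear functionals of Sobolev regressions.

**Credible and Confidence Bands.** Conservative coverage for a single Gaussian posterior is studied by Knapik et al. (2011) and Yang et al. (2017). We borrow their comparison of sampling and posterior covariances. Bootstrap bands exist for kernel ridge regression (Singh and Vijaykumar, 2023), kernel instrumental regression (Lob et al., 2025) and debiased causal estimators (Semenova and Chernozhukov, 2021). The difficulty here is that the posterior is bilinear, and the responses of one regression are part of the design of the other.

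The calibration theorem of Dance et al. bounds the error in estimating coverage in terms of the bootstrap error. It does not show that nominal coverage is reached.

**Gaussian Bilinear Forms.** The calculation behind Theorem 1 is classical in finite dimensions and goes back to Craig (1936). Only its application to this posterior is ours.

## 7 Discussion

**Conclusion.** The variance (2) keeps its meaning when the likelihood used to derive it is false. It measures the minimax difficulty of the problem and gives the shape of a valid simultaneous band.

**Limitations and Future Work.** We fix the hyperparameters and assume that $f_0$ lies in the RKHS. Theorems 3 and 4 are asymptotic for each fixed model, and we do not claim uniformity over RKHS balls. Unlike Theorems 1 and 2, they require compact domains, which excludes a Gaussian $\nu$. Hyperparameters trained on the same sample are not covered.

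## A Additional Details

**Mathematical Assumptions.** The variable spaces are separable metric spaces that are standard Borel. The kernels are continuous and normalised so that $k(x,x)\le1$. The measure $\nu$ has full support. A model consists of $P$ together with specified versions of $f_0$ and $(\pi_z)$, so $\gamma_0$ is defined everywhere.

**Notation.** Let $\mathcal F$ be the $\sigma$-field generated by $X_1,\dots,X_n$, and $\mathcal G$ the one generated by $Z_1,\dots,Z_n$. Constants $K,c>0$ may change between lines. Put $\zeta_i(w)=f_0(w,V_i)-\gamma_0(w,Z_i)$ and
$$\bar C=(I+n\sigma^{-2}\Sigma)^{-1},\qquad\bar D=(I+n\eta^{-2}\Sigma_Z)^{-1}.$$
Then $\rho_n(t)\asymp|h_t|_{\bar C}^2+|\psi_Z(z)|_{\bar D}^2$, with constants depending only on $\sigma,\eta$.

## B Mathematical Results and Proofs

### B.1 Auxiliary Results

For a positive invertible operator $B$,
$$|h|^2_{B^{-1}}=\max_{|g|_B\le1}\langle g,h\rangle^2=\max_g\big\{2\langle g,h\rangle-|g|_B^2\big\}.\tag{3}$$

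The first lemma is a form of the worst-case interpretation of GP variances (Kanagawa et al., 2018). The second compares the posterior variance with the risk of a simple linear estimator, a familiar device in average-case analysis (Ritter, 2000).

**Lemma 1.** *For $\mathcal F$-measurable $h\in\mathcal H$,*
$$\langle\hat f-f_0,h\rangle=-\langle f_0,Ch\rangle+\sigma^{-2}\sum_i\epsilon_i\langle x_i,Ch\rangle,\tag{4}$$
$$\hat\mu(z)-\mu_0(z)=-\mathcal E^*D\psi_Z(z)+\sum_i\beta_i(z)\big(\psi_V(V_i)-\mu_0(Z_i)\big),\tag{5}$$
$$\|Ch\|^2+\sigma^{-2}\sum_i\langle x_i,Ch\rangle^2=|h|_C^2,\qquad\|D\psi_Z(z)\|^2+\eta^2\sum_i\beta_i(z)^2=\hat k(z,z).\tag{6}$$
*Consequently,*
$$\mathbb E[\langle\hat f-f_0,h\rangle^2\mid\mathcal F]\le K_f|h|_C^2,\qquad\mathbb E[\|\hat\mu(z)-\mu_0(z)\|^2\mid\mathcal G]\le(\|\mathcal E\|^2+\eta^{-2})\hat k(z,z).\tag{7}$$

*Proof.* For (4)–(6), use $\sigma^{-2}\sum_ix_i\otimes x_i=C^{-1}-I$, its analogue for $D$, and $\mu_0(z)=\mathcal E^*\psi_Z(z)$. The summands in (4) and (5) are independent and centred given $\mathcal F$ and $\mathcal G$, respectively. Adding squared bias and variance, and using (6), gives (7). ∎

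**Lemma 2.** *For deterministic $h$,*
$$|h|_{\bar C}^2\le\mathbb E|h|_C^2\le(1+\sigma^2)\langle h,(I+n\Sigma)^{-1}h\rangle.$$
*The same holds with $D,\bar D,\eta,\Sigma_Z$.*

*Proof.* For the lower bound, apply the second formula in (3) with $B=C^{-1}$ and move the expectation inside the maximum.

For the upper bound, use the ridge identity
$$|h|_C^2=\min_{c\in\mathbb R^n}\Big\{\Big\|h-\sum_ic_ix_i\Big\|^2+\sigma^2\sum_ic_i^2\Big\}.$$
Choose $c_i=\langle g,x_i\rangle$ with $g=(I+n\Sigma)^{-1}h$. The vector $h-\sum_ic_ix_i$ has mean $g$ and total variance at most $n\langle g,\Sigma g\rangle$. The expected objective is therefore at most
$$\|g\|^2+(1+\sigma^2)n\langle g,\Sigma g\rangle\le(1+\sigma^2)\langle g,h\rangle.\qquad∎$$

We also use the following known results.

**(F1) Maximal inequality.** If $O(n^K)$ variables have conditional $L^p$ norms at most $Kp\delta_n$ at $p=\log n$, then their maximum modulus is $O_P(\delta_n\log n)$. The moment bound holds in three cases:

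- For linear combinations of the $\epsilon_i$ given $\mathcal F$, under Assumption 2, take $\delta_n$ to bound the Euclidean norm of the coefficients (Bernstein's inequality).
- For sums of independent centred Hilbert-valued terms with norms at most $r_i$, take $\delta_n^2\ge\sum_ir_i^2$ (symmetrisation and the Khintchine–Kahane inequality).
- For Gaussian polynomials of degree at most two and their $L^2$ limits, take $\delta_n$ to bound the $L^2$ norm (hypercontractivity).

**(F2) Matrix Khintchine inequality** (Tropp, 2015, Theorem 4.1.1). For symmetric $d\times d$ matrices $B_i$ and independent random signs,
$$\mathbb E\Big\|\sum_i\pm B_i\Big\|\le\Big(2\log(2d)\,\Big\|\sum_iB_i^2\Big\|\Big)^{1/2}.$$

**(F3) High-dimensional CLT** (Chernozhukov et al., 2017, Proposition 2.1). Let $J_1,\dots,J_n\in\mathbb R^p$ be independent and centred, with $n\ge4$ and $p\ge3$. Suppose that, for some $B_n\ge1$, all $i,j$ and $k=1,2$,
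$$\frac1n\sum_i\mathbb EJ_{ij}^2\ge1,\qquad\frac1n\sum_i\mathbb E|J_{ij}|^{2+k}\le B_n^k,\qquad\mathbb Ee^{|J_{ij}|/B_n}\le2.$$
Then the law of $n^{-1/2}\sum_iJ_i$ differs from the centred Gaussian law of equal covariance by at most $K(B_n^2\log^7(pn)/n)^{1/6}$ on every hyperrectangle.

**(F4) Gaussian comparison** (Chernozhukov et al., 2015, Theorem 1). Let $N,N'\in\mathbb R^p$ be centred Gaussian vectors whose covariances differ entrywise by at most $\varepsilon$. For $g\in C^2(\mathbb R)$,
$$\big|\mathbb Eg(\max_jN_j)-\mathbb Eg(\max_jN_j')\big|\le K\big(\|g''\|_\infty\,\varepsilon+\|g'\|_\infty\sqrt{\varepsilon\log p}\big).$$

**(F5) Anderson's inequality** (Anderson, 1955). If $N,N'$ are centred Gaussian vectors with $\operatorname{Cov}N\preceq\operatorname{Cov}N'$, then $\|N\|_\infty$ is stochastically smaller than $\|N'\|_\infty$.

### B.2 Proofs of Main Results

#### B.2.1 Proof of Theorem 1

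The vector $\sum_jc_jH_{t_j}$ is Gaussian with mean $h$ and covariance $Q^*Q$. We may therefore write it as $h+Q^*N$, where $N$ is white noise on $L^2(\nu;\mathbb R^p)$. Given $N$, the variable $\Gamma$ is normal with mean $\langle a,N\rangle$ and variance $|h|_C^2+2\langle b,N\rangle+\langle N,AN\rangle$.

Work in an orthonormal eigenbasis of $A$, with eigenvalues $\lambda_l\ge0$. Then
$$\mathbb Ee^{iu\Gamma}=e^{-u^2|h|_C^2/2}\prod_l\mathbb E\exp\big\{(iua_l-u^2b_l)N_l-\tfrac12u^2\lambda_lN_l^2\big\}.$$
The infinite product is justified because truncating $N$ approximates $\Gamma$ in $L^2$. The $l$th factor equals
$$(1+u^2\lambda_l)^{-1/2}\exp\Big\{\frac{(iua_l-u^2b_l)^2}{2(1+u^2\lambda_l)}\Big\}.$$
Multiplying the factors proves the formula. ∎

#### B.2.2 Proof of Theorem 2

Write $g_0=f_0(w,\cdot)$, and omit the arguments of $\hat k,\hat q,q_0$. We have
$$\hat\gamma(t)-\gamma_0(t)=\langle\hat f-f_0,\hat h_t\rangle+\langle g_0,\hat\mu(z)-\mu_0(z)\rangle.\tag{8}$$

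**Part (i).** By (7), the first term has second moment at most $K_f\mathbb E|\hat h_t|_C^2$. Since $\mathcal Eg_0=\gamma_0(w,\cdot)$, identities (5) and (6) bound that of the second term by $K_\mu q_0\mathbb E\hat k$.

Apply (7) with $h=\psi(w,v)$ and integrate over $\nu$. The triangle and Cauchy–Schwarz inequalities give
$$\sqrt{q_0}\le\mathbb E\big[\|\hat f(w,\cdot)\|_\nu^2\mid\mathcal F\big]^{1/2}+\Big(K_f\int|\psi(w,v)|_C^2\,\nu(dv)\Big)^{1/2}\le\big((1+K_f)\,\mathbb E[\hat q\mid\mathcal F]\big)^{1/2}.$$
As $\hat k$ is $\mathcal F$-measurable,
$$q_0\,\mathbb E\hat k\le(1+K_f)\,\mathbb E[\hat k\hat q].\tag{9}$$
The $L^2$ norm of (8) is thus at most
$$\big(K_f\,\mathbb E|\hat h_t|_C^2\big)^{1/2}+\big(K_\mu(1+K_f)\,\mathbb E[\hat k\hat q]\big)^{1/2}.$$
Cauchy–Schwarz proves (i).

**Part (ii).** By (7), $\mathbb E[\hat q\mid\mathcal F]\le4K_f+1$. Together with (7) and (8), this bounds the left side of (ii) by $K(\mathbb E|\hat h_t|_C^2+\mathbb E\hat k)$. Since $C\preceq I$,
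$$\mathbb E|\hat h_t-h_t|_C^2\le\mathbb E\|\hat\mu(z)-\mu_0(z)\|^2\le K\,\mathbb E\hat k.\tag{10}$$
We may therefore replace $\hat h_t$ by the deterministic vector $h_t$. Lemma 2 completes the proof.

**Part (iii).** Lemma 2, (10) and (9) give
$$\rho_n\le K\big(\mathbb E|h_t|_C^2+\mathbb E\hat k\big)\le K\big(\mathbb E|\hat h_t|_C^2+\mathbb E\hat k\big)\le K\,\mathbb ES.$$
With (ii), this shows that $\mathbb ES\asymp\rho_n$.

In any model of $\mathcal N$, the conditional law of $Y$ given $X$ has density at most $3$ relative to the original one. Its variance is therefore at most $3\sigma_0^2$. Also $\Sigma'\succeq\Sigma/2$, $\Sigma_Z'\succeq\Sigma_Z/2$ and $\|h_t'-h_t\|^2\le\rho_n$, so $\rho_n'\le8\rho_n$. By (ii), $\hat\gamma$ has risk at most $K\rho_n$ throughout $\mathcal N$.

For the lower bound, assume $\rho_n>0$ and put $\delta=c_0/(4+4\|f_0\|)$. Note that $c_0\le1$. We construct an alternative model in each of two cases.

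*Case $\rho^f\ge\rho^\mu$.* By (3), there is $g\in\mathcal H$ with $\|g\|^2+n\mathbb Eg(W,V)^2\le1$ and $\langle g,h_t\rangle=\sqrt{\rho^f}$. Set
$$\frac{dP'}{dP}=1+\delta g(W,V)\chi,\qquad\chi=\frac{\operatorname{sgn}\epsilon-\mathbb E[\operatorname{sgn}\epsilon\mid X]}{\mathbb E[|\epsilon|\mid X]}.$$
We have $|\chi|\le2/c_0$, $\mathbb E[\chi\mid X]=0$ and $\mathbb E[\epsilon\chi\mid X]=1$. Hence the law of $X$ is unchanged, and we can take $\pi'=\pi$ and $f_0'=f_0+\delta g$. The target moves by $\delta\sqrt{\rho^f}$, and $|dP'/dP-1|\le|g(W,V)|/2$.

*Case $\rho^f<\rho^\mu$.* Choose $r\in\mathcal H_Z$ with $\|r\|^2+n\mathbb Er(Z)^2\le1$ and $r(z)=\sqrt{\rho^\mu}$. Set
$$\pi'_{z'}(dv)=\pi_{z'}(dv)+\delta r(z')\Big(g_0(v)-\int g_0\,d\pi_*\Big)\pi_*(dv).$$
Keep the law of $Z$ and the law of $(Y,W)$ given $(V,Z)$. Since $\pi_{z'}\ge c_0\pi_*$, this defines a probability law with $|dP'/dP-1|\le|r(Z)|/2$ and $f_0'=f_0$. Moreover,
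$$\mathcal E'g=\mathcal Eg+\delta\operatorname{Cov}_{\pi_*}(g,g_0)\,r.$$
Thus $\|\mathcal E'-\mathcal E\|\le1$ and $\|\mu_0'(z)-\mu_0(z)\|^2\le\rho^\mu$. The target moves by at least $\delta c_0\sqrt{\rho^\mu}$.

In both cases the new model lies in $\mathcal N$, and $\chi^2(P'\|P)\le1/(4n)$. The $n$-fold products then have $\chi^2$-divergence at most $1$, and hence total variation distance at most $1/2$. Le Cam's two-point bound gives
$$\mathcal R_n(t)\ge\tfrac18\big(\gamma_0'(t)-\gamma_0(t)\big)^2\ge\delta^2c_0^2\rho_n/16.\qquad∎$$

#### B.2.3 Proof of Corollary 1

Let $\rho^W=\max\{g(w)^2:\|g\|_{\mathcal H_W}^2+n\mathbb Eg(W)^2\le1\}$. For $f\in\mathcal H$, the function $g=\int f(\cdot,v)\,\pi_z(dv)$ satisfies $g(w)=\langle f,h_t\rangle$ and $\|g\|\le\|f\|$. By Jensen's inequality, $\mathbb Eg(W)^2\le\Lambda\,\mathbb Ef(W,V)^2$. Since $\Lambda\ge1$, formula (3) gives $\rho^f\le\Lambda\rho^W$. Conversely, testing (3) with $g\otimes\mu_0(z)/\|\mu_0(z)\|$ gives $\rho^f\ge\|\mu_0(z)\|^2\rho^W$.

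Write $d=d_W$ and $s=s_W$. The Sobolev interpolation inequality
$$\|g\|_\infty\le K\|g\|_{H^s}^{d/(2s)}\|g\|_{L^2}^{1-d/(2s)}$$
gives $\rho^W\le Kn^{-1+d/(2s)}$. A smooth bump of width $r=n^{-1/(2s)}$ and height $cr^{s-d/2}$ gives the reverse bound. The same argument applies to $\rho^\mu$. ∎

#### B.2.4 Proof of Theorem 3

The error, the variance and the critical value all depend on the $V_i$. We show that, to first order, the variance and the law of the centred posterior depend only on $\mathcal G$. We then compare two Gaussian laws conditionally on $\mathcal G$.

Call a quantity *negligible* if it is $O_P(n^{-c})$ for some $c>0$. Multiplying by a power of $\log n$ preserves this property. For conditional laws, write $\approx$ when their Lévy distance tends to zero in probability. By Markov's inequality, adding an $o_P(1)$ term to a variable preserves $\approx$.

Let $\mathcal T_n\subset\mathcal T$ be a deterministic $n^{-L}$-net of polynomial size, and let $\|\cdot\|_\infty$ denote the maximum modulus over it. Steps 1–4 hold for every fixed $L$.

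**Step 1: Concentration of the design.** Let $\kappa$ be a common Hölder exponent of the feature maps. Suppose that $\|g\|^2+n\sigma^{-2}\mathbb Eg(W,V)^2\le1$. Every ball of radius $r\le1$ then contains a point where $g^2\le K/(nr^{d_0})$. Hence
$$\sup|g|\le Kr^\kappa+K(nr^{d_0})^{-1/2}.$$
Optimise over $r$, apply (3), and argue likewise on $\mathcal Z$. We obtain
$$\sup_{w,v}|\psi(w,v)|_{\bar C}^2+\sup_z|\psi_Z(z)|_{\bar D}^2\le\ell_n:=Kn^{-c},\tag{11}$$
where we may take $n\ell_n\ge1$.

Put $y_i=\sigma^{-1}\bar C^{1/2}x_i$ and $\Delta=\sum_iy_i\otimes y_i-(I-\bar C)$. Then $\mathbb E\Delta=0$, and
$$C=\bar C^{1/2}(I+\Delta)^{-1}\bar C^{1/2},\qquad\sum_iy_i\otimes y_i\preceq I+\Delta.$$
As in Rudelson (1999), symmetrise and apply (F2) on the span of the $y_i$. This gives
$$\mathbb E\|\Delta\|\le K\big(\ell_n\log n\,(1+\mathbb E\|\Delta\|)\big)^{1/2}.$$
Thus $\|\Delta\|$ and $\mathbb E[\|\Delta\|\mid\mathcal G]$ are negligible. The same argument applies to $D$. With probability tending to one,
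$$C\preceq2\bar C,\qquad D\preceq2\bar D,\qquad\mathbb E[\|\Delta\|\mid\mathcal G]\le1.$$
When conditioning on $\mathcal G$ we use only the last two events, which are $\mathcal G$-measurable.

By (4), (6), (11) and (F1), the maximum of $|\hat f-f_0|$ over any net of polynomial size is negligible. Since $\|\hat f\|\le\sigma^{-2}\sum_i|Y_i|=O_P(n)$, Hölder continuity and a fine enough net show that
$$\sup_{\mathcal W\times\mathcal V}|\hat f-f_0|\ \text{ is negligible.}\tag{12}$$

**Step 2: A $\mathcal G$-measurable scale.** Define
$$\hat e_t=\bar C^{1/2}\hat h_t,\qquad e_t=\mathbb E[\hat e_t\mid\mathcal G],\qquad\bar S(t)=\|e_t\|^2+\hat k(z,z)q_0(w).$$
The function $q_0$ is continuous and positive on a compact set, so $\hat k(z,z)\le K\bar S(t)$.

Given $\mathcal G$, the difference $\hat e_t-e_t$ is a sum of independent centred vectors. By (11), their norms are at most $2\sqrt{\ell_n}|\beta_i(z)|$. By (6), $\sum_i\beta_i(z)^2\le K\bar S(t)$. Therefore (F1) and Step 1 show that
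$$\max_{t\in\mathcal T_n}\frac{\|(I+\Delta)^{-j}\hat e_t-e_t\|}{\sqrt{\bar S(t)}}\ \text{ is negligible for }j\in\{\tfrac12,1\}.\tag{13}$$
Since $\omega_i(t)=\sigma^{-1}\langle y_i,(I+\Delta)^{-1}\hat e_t\rangle$, it follows that
$$\max_{t\in\mathcal T_n}\frac1{\bar S(t)}\sum_i\big(\omega_i(t)-\sigma^{-1}\langle y_i,e_t\rangle\big)^2\ \text{ is negligible.}\tag{14}$$
Finally, (5) and (6) give $\|e_t\|^2\le2|h_t|_{\bar C}^2+2\|\mathcal E\|^2\hat k(z,z)$. Hence $\bar S\le K\rho_n$ on the event $D\preceq2\bar D$.

**Step 3: Linearising the posterior.** Replacing $C^{1/2}$ in (1) by $(I+\Delta)^{-1/2}\bar C^{1/2}$ does not change the law. With this choice,
$$\gamma(t)-\hat\gamma(t)=\xi\big((I+\Delta)^{-1/2}\hat e_t\big)+\langle\hat f(w,\cdot),M(z)\rangle+R(t),$$
where $R$ is bilinear in $(\xi,M)$. The process $R$ is uncorrelated with the linear terms, and
$$\operatorname{Var}(R(t)\mid\text{data})=\hat k(z,z)\int|\psi(w,v)|_C^2\,\nu(dv)\le K\ell_n\bar S(t).$$
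The moment-matched GP has the same representation, with $R$ replaced by an independent GP of equal covariance.

Put $G(t)=\xi(e_t)+\langle f_0(w,\cdot),M(z)\rangle$. Given the data, this is a centred GP with covariance
$$\langle e_t,e_{t'}\rangle+\hat k(z,z')\langle f_0(w,\cdot),f_0(w',\cdot)\rangle_\nu.\tag{15}$$
This covariance is $\mathcal G$-measurable, and its diagonal is $\bar S$.

By (12) and (13), the posterior $L^2$ norm of $(\gamma-\hat\gamma-G)/\sqrt{\bar S}$ is negligible, uniformly on $\mathcal T_n$. The triangle inequality and (F1) now show that
$$\|S/\bar S-1\|_\infty\quad\text{and}\quad\big\|(\gamma-\hat\gamma)/\sqrt S-G/\sqrt{\bar S}\big\|_\infty\quad\text{are negligible.}\tag{16}$$

**Step 4: Linearising the error.** By (4), (5) and (8),
$$\hat\gamma(t)-\gamma_0(t)=-\langle f_0,C\hat h_t\rangle-\langle\gamma_0(w,\cdot),D\psi_Z(z)\rangle+\sum_i\big(\omega_i(t)\epsilon_i+\beta_i(z)\zeta_i(w)\big).$$
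The two bias terms are bounded by $K|f_0|_{\bar C}\sqrt{S(t)}$ and $K|\gamma_0(w,\cdot)|_{\bar D}\sqrt{\bar S(t)}$.

The laws of $(W,V)$ and $Z$ have full support, so $\Sigma$ and $\Sigma_Z$ are injective. The contractions $\bar C,\bar D$ therefore tend to zero strongly, and hence uniformly on compact sets. The set $\{\gamma_0(w,\cdot)\}_w=\{\mathcal Ef_0(w,\cdot)\}_w$ is compact in $\mathcal H_Z$. Both bias terms are thus $o_P(1)\sqrt{\bar S(t)}$, uniformly on $\mathcal T_n$.

Applying (F1) given $\mathcal F$, together with (14), yields
$$\Big\|\frac{\hat\gamma-\gamma_0}{\sqrt{\bar S}}-\sum_iU_i\Big\|_\infty=o_P(1),\qquad U_i(t)=\frac{\sigma^{-1}\langle y_i,e_t\rangle\epsilon_i+\beta_i(z)\zeta_i(w)}{\sqrt{\bar S(t)}}.\tag{17}$$

Given $\mathcal G$, the vectors $U_i$ are independent and centred. Put $v_{it}=(|\langle y_i,e_t\rangle|+|\beta_i(z)|)/\sqrt{\bar S(t)}$. Using $|\beta_i(z)|\le\eta^{-2}|u_i|_D\,\hat k(z,z)^{1/2}$, (6) and Step 1, we get
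$$|U_i(t)|\le K(1+|\epsilon_i|)v_{it},\qquad v_{it}^2\le K\ell_n,\qquad\sum_iv_{it}^2\le K(1+\|\Delta\|).\tag{18}$$
In particular, $\sum_i\mathbb E[|U_i(t)|^{2+k}\mid\mathcal G]\le K\ell_n^{k/2}$ for $k=0,1,2$.

Given $\mathcal G$, let $N$ be a centred Gaussian vector with the covariance of $\sum_iU_i$. Its variances need not be bounded below, so we add noise before applying (F3). Set
$$J_i=\sqrt n\,(\log n)\,U_i+N_i',$$
where the $N_i'$ are independent standard normal vectors. If $|\mathcal T_n|<3$, first repeat coordinates.

By (18), (F3) applies given $\mathcal G$ with $B_n=K\sqrt{n\ell_n}\log^3n$. Its error is $O((\ell_n\log^{13}n)^{1/6})$, which tends to zero. After dividing the normalised sum by $\log n$, the added noise has maximum $O_P((\log n)^{-1/2})$. Therefore
$$\mathcal L\Big(\Big\|\sum_iU_i\Big\|_\infty\ \Big|\ \mathcal G\Big)\approx\mathcal L(\|N\|_\infty\mid\mathcal G).\tag{19}$$
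The variances of $N$ are bounded above, so $\|N\|_\infty=O_P(\sqrt{\log n})$.

**Step 5: Removing the net.** We have $\|\hat f\|=O_P(n)$ and $C,D\preceq I$. Each $\beta_i$ is bounded and $\kappa$-Hölder, uniformly in $i$ and $n$. By (1), the posterior $L^2$ norm of $\gamma(t)-\gamma(t')$ is at most $O_P(n^2)|t-t'|^\kappa$, uniformly in $t,t'$. The same bound follows for the increments of $\hat\gamma$, of $\sqrt S$ and of the moment-matched GP.

Hypercontractivity extends the bound to every fixed $L^p$. Chaining with $p$ large (van der Vaart and Wellner, 1996, Theorem 2.2.4) gives continuous versions whose oscillation over distance $n^{-L}$ is $O_P(n^{2-L\kappa/2})$. The functions $\gamma_0$ and $\sqrt{\rho_n}$ are $\kappa$-Hölder uniformly in $n$.

Both $\rho_n$ and $\bar S$ are at least $c/n$, because $k_Z(z,z)$ and $q_0$ are bounded below. For large $L$, (16) and the Hölder bound give $\inf_{\mathcal T}S\ge c/n$ with probability tending to one. Taking $L$ large enough, every supremum in the theorem differs from its maximum over $\mathcal T_n$ by $o_P(1)$. By (16), (17) and (19),
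$$\mathcal L(\tau_n\mid\mathcal G)\approx\mathcal L(\|N\|_\infty\mid\mathcal G),\qquad\mathcal L\Big(\sup_{\mathcal T}\frac{|\gamma-\hat\gamma|}{\sqrt S}\ \Big|\ \text{data}\Big)\approx\mathcal L\big(\|G/\sqrt{\bar S}\|_\infty\mid\mathcal G\big).\tag{20}$$
Together with (16) and $\bar S\le K\rho_n$, this proves (ii).

**Step 6: Comparing covariances.** Fix coefficients $(a_t)_{t\in\mathcal T_n}$, and write $t=(w_t,z_t)$. The two parts of $U_i$ are conditionally uncorrelated, since $\mathbb E[\epsilon_i\mid\mathcal F]=0$. Given $\mathcal G$, the variance of $\sum_ta_t\sqrt{\bar S(t)}\,N(t)$ is therefore at most
$$\frac{\sigma_0^2}{\sigma^2}\big(1+\mathbb E[\|\Delta\|\mid\mathcal G]\big)\Big\|\sum_ta_te_t\Big\|^2+\eta_0^2\sum_i\Big\|\sum_ta_t\beta_i(z_t)f_0(w_t,\cdot)\Big\|_\nu^2.$$
We have $\eta^{-2}D(\sum_iu_i\otimes u_i)D=D-D^2\preceq D$. So the second term is at most
$$\frac{\eta_0^2}{\eta^2}\int\Big|\sum_ta_tf_0(w_t,v)\psi_Z(z_t)\Big|_D^2\,\nu(dv).$$
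Comparison with (15) gives, conditionally on $\mathcal G$,
$$\operatorname{Cov}N\preceq\theta_n^2\operatorname{Cov}\big(G/\sqrt{\bar S}\big),\qquad\theta_n^2=\theta^2\big(1+\mathbb E[\|\Delta\|\mid\mathcal G]\big).$$

Let $r_\alpha$ and $\bar c_\alpha$ be the conditional $\alpha$-quantiles of $\|N\|_\infty$ and $\|G/\sqrt{\bar S}\|_\infty$. Both are $\mathcal G$-measurable. Fix a small $\varepsilon>0$. By (F5),
$$r_{\alpha-\varepsilon}\le\theta_n\bar c_{\alpha-\varepsilon}=\theta\bar c_{\alpha-\varepsilon}+o_P(1),$$
because $\theta_n-\theta$ is negligible and $\bar c_{\alpha-\varepsilon}=O(\sqrt{\log n})$.

By (20), with probability tending to one,
$$\bar c_{\alpha-\varepsilon}\le c_\alpha+\varepsilon,\qquad\mathbb P(\tau_n\le r_{\alpha-\varepsilon}+\varepsilon\mid\mathcal G)\ge\alpha-2\varepsilon.$$
Hence $\liminf_n\mathbb P(\tau_n\le\theta c_\alpha+(\theta+2)\varepsilon)\ge\alpha-2\varepsilon$. Letting $\varepsilon\downarrow0$ proves the first claim of (i).

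The quantile $\bar c_{\alpha/2}$ is at least the corresponding quantile of $|N(0,1)|$. By (20), $c_\alpha$ is then bounded away from zero with probability tending to one. When $\theta<1$, a small enough $\delta$ gives the second claim.

**Step 7: Sharpness.** Let $\mathcal W,\mathcal Z$ be single points with $k_W=k_Z=1$. Let $\mathcal V=\{-1,0,1\}$ with $k_V(v,v')=\mathbf 1\{v=v'\}$. Choose a symmetric law for $V$ and a measure $\nu$, both of full support, such that $P(V\ne0)=\eta_0^2\,\nu(\{\pm1\})$. Let $Y=\lambda V+\epsilon$, with $\lambda>0$ and independent $\epsilon\sim N(0,\sigma_0^2)$. Both assumptions hold with the prescribed $\sigma_0$ and $\eta_0$, and $q_0=\lambda^2\nu(\{\pm1\})$.

Let $n_v$ and $\bar Y_v$ be the count and mean outcome in cell $v$. Then $\hat k=\eta^2/(n+\eta^2)$, $\hat q\to q_0$ in probability, and
$$\hat\gamma=\sum_v\frac{n_v}{n+\eta^2}\,\frac{n_v\bar Y_v}{n_v+\sigma^2}=\bar Y+O_P(1/n),\qquad|\hat h_t|_C^2=\sum_v\Big(\frac{n_v}{n+\eta^2}\Big)^2\frac{\sigma^2}{n_v+\sigma^2}.$$
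Thus $nS\to\sigma^2+\eta^2q_0$ in probability, and
$$\frac{\hat\gamma-\gamma_0}{\sqrt S}\Rightarrow N\Big(0,\frac{\sigma_0^2+\eta_0^2q_0}{\sigma^2+\eta^2q_0}\Big).$$
By (20), $c_\alpha$ converges in probability to the $\alpha$-quantile of $|N(0,1)|$. The limiting variance tends to $\sigma_0^2/\sigma^2$ as $\lambda\to0$, and to $\eta_0^2/\eta^2$ as $\lambda\to\infty$. It therefore exceeds $\theta'^2$ for some $\lambda$, which proves (iii). ∎

#### B.2.5 Proof of Theorem 4

We keep the notation of the previous proof. Steps 1–5 did not use $\theta$.

Since $h_t=\int\psi(w,v)\,\pi_z(dv)$, inequality (11) gives $\sup\rho_n\le K\ell_n$. Theorem 3(ii), applied on $\mathcal W\times\mathcal Z$, shows that $\sup|\hat\gamma-\gamma_0|$ is negligible. With (12), this shows that the two residuals in $\hat U_i$ differ negligibly from $\epsilon_i$ and $\zeta_i(w)$, uniformly in $i$ and $w$.

Combine this with (6), (14), (16), (18) and $\max_i|\epsilon_i|=O_P(\log n)$. We find that
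$$\max_{t\in\mathcal T_n}\sum_i\big(\hat U_i(t)-U_i(t)\big)^2\ \text{ is negligible.}$$
The numerators of the $\hat U_i$ have Hölder constants $O_P(n^K)$, so Step 5 applies to the multiplier process after increasing $L$. By (F1),
$$\sup_{\mathcal T}\Big|\sum_im_i\hat U_i\Big|=\Big\|\sum_im_iU_i\Big\|_\infty+o_P(1).$$

Given the data, $\sum_im_iU_i$ is Gaussian with covariance $\sum_iU_i(t)U_i(t')$. Symmetrisation, Hoeffding's maximal inequality and (18) give
$$\mathbb E\Big[\max_{t,t'\in\mathcal T_n}\Big|\sum_iU_i(t)U_i(t')-\operatorname{Cov}(N(t),N(t')\mid\mathcal G)\Big|\ \Big|\ \mathcal G\Big]$$
$$\le K\sqrt{\log n}\;\mathbb E\Big[\max_{t\in\mathcal T_n}\Big(\sum_iU_i(t)^4\Big)^{1/2}\ \Big|\ \mathcal G\Big]\le K\sqrt{\ell_n}\,\log^{5/2}n.$$
Apply (F4) to these two Gaussian vectors, each augmented by its negative, with $g$ a smoothed indicator of a half-line. This yields
$$\mathcal L\Big(\sup_{\mathcal T}\Big|\sum_im_i\hat U_i\Big|\ \Big|\ \text{data}\Big)\approx\mathcal L(\|N\|_\infty\mid\mathcal G).$$

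For each small $\varepsilon>0$, with probability tending to one,
$$r_{\alpha-\varepsilon}-\varepsilon\le\hat c_\alpha\le r_{\alpha+\varepsilon}+\varepsilon.$$
In particular, $\hat c_\alpha=O_P(\sqrt{\log n})$. By (20),
$$\mathbb P(\tau_n\le r_{\alpha-\varepsilon}+\varepsilon)\ge\alpha-2\varepsilon-o(1),\qquad\mathbb P(\tau_n\le r_{\alpha+\varepsilon}-2\varepsilon)\le\alpha+2\varepsilon+o(1).$$
Take $3\varepsilon\le\delta$, let $n\to\infty$, and then let $\varepsilon\downarrow0$. ∎
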